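# Time step versus damping for high order implicit discretizations of slowly damped second order systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small a constant time step $h$ must be, compared with the damping, for an implicit discretization of $\ddot x+a(t)\dot x+\nabla F(x)=0$ to come to rest. Here $F\in C^{2s+2}$ need not be convex and $0\le a\le 1$. We treat all non-symplectic, algebraically stable $s$-stage Runge–Kutta methods of order $2s-1$ with nodes in $[0,1]$, for sequences confined to a given ball and for small $h$.

For collocation methods, such as implicit Euler and Radau IIA, no relation between $h$ and $a$ is needed. The sequences come to rest even when $a=0$, and they converge under the Łojasiewicz and damping conditions of Haraux and Jendoubi. For every other method of the class, such as Radau IA with $s\ge2$, the threshold for a constant damping is of order $h^{4s-1}$. Above it the sequences come to rest. Below it, and also when $a(t)\to0$, one polynomial potential on $\mathbb R^4$ has an open set of data, taken at a sufficiently late time, whose sequences rotate forever.

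**Mathematics Subject Classification:** 65L06, 65L20, 65P10, 37N30, 26E05.

**Key words:** asymptotically small dissipation, numerical dissipation, implicit Runge–Kutta schemes, collocation, Łojasiewicz gradient inequality, spurious solutions.

## 1 Introduction

This paper concerns implicit discretizations of the equation

$$\ddot x(t)+a(t)\dot x(t)+\nabla F(x(t))=0,\qquad t\ge0, \tag{1}$$

on $\mathbb R^d$. The potential $F$ is smooth and possibly non-convex, and the damping $a$ takes values in $[0,1]$. The main case is a damping that tends to $0$ while satisfying

$$a(t)\ge a_0(1+t)^{-\beta},\qquad a_0>0,\quad \beta\in[0,1). \tag{2}$$

For constant positive $a$ and analytic $F$, bounded solutions of (1) converge [9]. Vanishing dampings were studied in [4]. Haraux and Jendoubi [10] obtained convergence when $\beta<\theta/(1-\theta)$, where $\theta$ is a Łojasiewicz exponent of $F$.

The implicit Euler scheme with constant damping is treated in [1, 5]. Horsin and Jendoubi [11] extended the result of [10] to this scheme, for potentials with Lipschitz gradient whose critical points are all minimizers. They take steps $\Delta t_n$ of order $t_n^{-\beta}$, so that the damping absorbs the energy which one step can create where $F$ is concave.

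This raises the following question. *Does an implicit scheme really need a step adapted to the damping, and if so, what is the correct relation between the two?* We answer it, for constant steps $h$, in the class of non-symplectic, algebraically stable $s$-stage Runge–Kutta methods of order $2s-1$ with nodes in $[0,1]$. These are the natural higher order versions of implicit Euler.

Let $F\in C^{2s+2}$, consider sequences confined to a given ball, and let $h$ be small in terms of $F$ and the ball. We say that a sequence *comes to rest* if its velocity and the gradient of $F$ along it tend to $0$.

* For a **collocation** method, the sequences come to rest for every damping, including $a\equiv0$ (Theorem 3.1). Under (2) with $\beta<\theta/(1-\theta)$ they converge, with the rate in time obtained in [10, 11] (Theorem 3.2). Critical points need not be minimizers. In exchange we require more regularity than [11].
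* For **every other** method of the class, the same conclusions hold for constant dampings $a\ge Kh^{4s-1}$ with $K$ large. For one polynomial potential they fail whenever $a(t)$ has a limit in $[0,kh^{4s-1}]$ with $k$ small, the data being taken at a late enough time (Theorem 4.1).

In particular, for $s\ge2$ the Radau IA and Radau IIA methods behave differently on (1), although both are algebraically stable and they share their order and stability function.

The exponent $4s-1$ has a simple heuristic explanation. For a slow motion of speed $v$ along a curved valley of $F$, the energy changes per unit time by terms of sizes

$$-av^2,\qquad -h^{2s-1}v^{2s+2},\qquad \pm h^{2s}v^{2s+1}.$$

The last term is absent for collocation methods. Otherwise the three terms balance at $v\sim h$ and $a\sim h^{4s-1}$.

Runge–Kutta methods for first order gradient systems are studied in [7, 12], where the dissipation of the equation dominates the discretization error. Weakly damped Hamiltonian systems are treated in [6, 14], mainly for schemes that are symplectic at zero damping. The dissipation of an implicit method is usually measured through its stability function; see [8] and, for a recent study, [17]. For implicit Euler, the leading error acts like the Hessian-driven damping of [2], which is known to dissipate without convexity. We know of no earlier result showing that a higher order method brings non-convex dynamics to rest by its own dissipation, or of the threshold $h^{4s-1}$.

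Section 2 constructs the schemes and proves an energy inequality. Section 3 derives the convergence results, and Section 4 gives the example.

## 2 Construction of the schemes and energy inequality

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm on $[0,1]$. The equivalence of norms on polynomials of bounded degree is used without comment.

Fix $s\ge1$ and a quadrature rule $Q\varphi=\sum_{i=1}^sb_i\varphi(c_i)$ on $[0,1]$, with distinct nodes in $[0,1]$, which is exact up to degree $2s-2$. Its weights are then positive. Let $p$ be the multiple of the shifted Legendre polynomial of degree $s-1$ such that

$$Q(pq)=q^{(s-1)}\qquad\text{whenever }\deg q\le s-1. \tag{3}$$

Fix $\sigma\in\mathbb R$, with $\sigma=0$ if $s=1$. For a polynomial $Y$ of degree at most $s$, put $\widetilde Y=Y+\sigma p\,Y^{(s)}$.

Let $t_n=nh$. A *step* from $(u_n,v_n)$ to $(u_{n+1},v_{n+1})$ is a pair $Y_n=(U_n,V_n)$ of $\mathbb R^d$-valued polynomials of degree at most $s$ such that, for $1\le i\le s$,

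$$\begin{cases}U_n'(c_i)=h\widetilde V_n(c_i),\\ V_n'(c_i)=-h\,a(t_n+c_ih)\widetilde V_n(c_i)-h\nabla F(\widetilde U_n(c_i)),\\ Y_n(0)=(u_n,v_n),\qquad Y_n(1)=(u_{n+1},v_{n+1}).\end{cases} \tag{4}$$

This is a perturbed collocation method in the sense of Nørsett and Wanner [16]. It is a collocation method exactly when $\sigma=0$. Set

$$\kappa=\frac{Q(\tau^{2s-1})-\frac1{2s}}{s!\,(s-1)!},\qquad \delta=\kappa+\sigma .$$

For a symmetric bilinear form $B$, the polynomial $B(Y,Y')$ has degree at most $2s-1$. Integrating it and using (3) gives

$$\tfrac12B(Y(1),Y(1))-\tfrac12B(Y(0),Y(0))=Q\,B(\widetilde Y,Y')-\delta B(Y^{(s)},Y^{(s)}). \tag{5}$$

So the method is algebraically stable if and only if $\delta\ge0$, and symplectic if and only if $\delta=0$. **We assume $\delta>0$ throughout.**

**Remark 2.1.** Since $Y^{(s)}=Q(pY')$, the Runge–Kutta matrix of (4) is the collocation matrix plus $\sigma\,(p(c_i)b_jp(c_j))_{i,j}$. These are exactly the matrices satisfying Butcher's conditions $C(s-1)$ and $D(s-1)$. Hence (4) has order at least $2s-1$ [8, Section IV.5]. Conversely, an algebraically stable $s$-stage method of order $2s-1$ satisfies these two conditions ([3], [8, Section IV.13]). Thus (4) describes the whole class of the introduction.

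The Radau IIA methods have $\sigma=0$, and implicit Euler is the case $s=1$, $c_1=1$. The Radau IA methods with $s\ge2$ have $\sigma\ne0$.

From now on $F\in C^{2s+2}(\mathbb R^d)$. We set

$$E(u,v)=\tfrac12|v|^2+F(u),\qquad E_n=E(u_n,v_n),\qquad r_n=|v_n|+|\nabla F(u_n)|.$$

A step is *bounded by $R$* if $\|U_n\|+\|V_n\|\le R$, and a sequence is bounded by $R$ if all its steps are. In this section, constants depend only on $F$, $R$ and the method.

**Proposition 2.2.** *Let $R>0$ and let $h$ be small enough. Every step bounded by $R$ satisfies*

$$\|U_n'\|+\|V_n'\|\le Ch\,r_n. \tag{6}$$

*If $|u_n|+|v_n|\le R-1$, exactly one step bounded by $R$ starts from $(u_n,v_n)$.*

*Proof.* The stage values $\widetilde Y_n(c_i)$ differ from $(u_n,v_n)$ by at most $C\|Y_n'\|$. Hence (4) gives $\|Y_n'\|\le Ch(r_n+\|Y_n'\|)$, and (6) follows. As a fixed point equation for $Y_n'$, (4) is a contraction of the ball $\|U_n'\|+\|V_n'\|\le1$. By (6), this ball contains the derivative of every step bounded by $R$. □

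We consider two situations.

* **(H1)** $\sigma=0$, and $a:[0,\infty)\to[0,1]$ is arbitrary.
* **(H2)** $\sigma\neq0$, and $a$ is a constant with $Kh^{4s-1}\le a\le1$.

The dissipation will be measured by

$$P_n=h\sum_{i}b_i\,a(t_n+c_ih)|U_n'(c_i)|^2,\qquad z_n=hV_n^{(s)},\qquad \Lambda_n=\lambda_n^{s+1},$$

where $\lambda_n=\max_{1\le k\le s}\|U_n^{(k)}\|^{1/k}$.

**Theorem 2.3.** *For every $R>0$ there are $h_0,K,c,C>0$ with the following property. Let $h\le h_0$, assume (H1) or (H2), and let $Y_m,\dots,Y_{N-1}$ be consecutive steps bounded by $R$. Under (H2), assume also that $N-m\ge(ha)^{-1/(2s)}$. Then*

$$h^2E_N+c\sum_{n=m}^{N-1}\big(P_n+|z_n|^2+\Lambda_n^2\big)\le h^2E_m+Ch^3(r_m^2+r_{N-1}^2)+\frac{C}{(N-m)^{2s+1}}. \tag{7}$$

The energy error of one step has no sign. We shall sum these errors by parts, express the result through the jumps of the derivatives of $U_n$, and control the remainders by interpolation.

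*Proof.* Put $f=h^2F$, $W_n=hV_n$, $\alpha=h\sup a$, and

$$g_n=\nabla f(U_n),\quad \phi_n=f(U_n),\quad y_n=U_n^{(s)},\quad \gamma_n=g_n^{(s)}(0),\quad \xi_n=\nabla^2f(u_n)y_n .$$

The numbers $\lambda_n$ are bounded and $|y_n|\le\lambda_n^s$. The chain rule gives

$$\|g_n^{(k)}\|\le Ch^2\lambda_n^k\quad(1\le k\le 2s+1),\qquad \|\phi_n^{(k)}\|\le Ch^2\lambda_n^k\quad(1\le k\le 2s+2). \tag{8}$$

By (6), all derivatives of $U_n$ of positive order are $O(hr_n)$, and $g_n,\dots,g_n^{(2s)}$ are $O(h^2r_n)$. Since $\phi_n'=\langle g_n,U_n'\rangle$, we obtain

$$\lambda_n^s\le Chr_n,\qquad |z_n|+|\gamma_n|\le Ch^2r_n,\qquad \|\phi_n^{(k)}\|\le Ch^3r_n^2\quad(1\le k\le 2s). \tag{9}$$

Below, $\sum$ runs over $m\le n<N$ and $\sum'$ over $m<n<N$. For $m<n<N$, write $[\psi]_n=\psi_n(0)-\psi_{n-1}(1)$ and

$$e_n=U_n-U_{n-1}(1+\cdot),\qquad j_n=\|e_n\|.$$

Then $e_n(0)=0$ and $e_n^{(k)}(0)=[U^{(k)}]_n$. We also use

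$$\varepsilon_n=h^2(j_n+\Lambda_n+\Lambda_{n-1})+\sqrt{\alpha(P_n+P_{n-1})},\qquad \eta_n=\varepsilon_n+|\gamma_n|+h^2|\sigma||y_n|,$$

$$D=\sum(P_n+|z_n|^2+\Lambda_n^2)+{\sum}'j_n^2,\qquad \mathcal B=h^3(r_m^2+r_{N-1}^2).$$

Finally, let $\vartheta=h^{1/4}+K^{-1/(2s)}$. We choose $h_0$ and $K$ so that $\vartheta$ is small. The constants below do not depend on $K$.

*Step 1: the jumps.* Let $\pi(\tau)=\frac1{s!}\prod_i(\tau-c_i)$. The first equation of (4) reads

$$U_n'=W_n+(\sigma p-\pi)z_n, \tag{10}$$

because both sides have degree at most $s-1$ and agree at the nodes. The second equation gives

$$W_n'(c_i)=-g_n(c_i)-\sigma p(c_i)\xi_n+O\big(h^2\Lambda_n+\sqrt{\alpha P_n}\big).$$

By (8) and Taylor's formula, $g_n-\pi\gamma_n$ is within $Ch^2\Lambda_n$, in $C^s([0,1])$, of a polynomial of degree at most $s-1$. Such a polynomial is controlled by its values at the nodes. Therefore

$$W_n'=-g_n+\pi\gamma_n-\sigma p\,\xi_n+O\big(h^2\Lambda_n+\sqrt{\alpha P_n}\big)\quad\text{in }C^s([0,1]). \tag{11}$$

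The chain rule gives $[g^{(k)}]_n=O(h^2j_n)$ for $k\le s$. Together with (8) and $|y_n-y_{n-1}|\le Cj_n$, this shows that $\gamma_n-\gamma_{n-1}$ and $\xi_n-\xi_{n-1}$ are $O(\varepsilon_n)$.

Differentiate (11) $s-1$ times, evaluate it at $0$ for the index $n$ and at $1$ for the index $n-1$, and subtract. Since $\pi^{(s-1)}(1)-\pi^{(s-1)}(0)=1$ and $p^{(s-1)}$ is constant, we arrive at

$$z_n-z_{n-1}=-\gamma_n+O(\varepsilon_n),\qquad \gamma_n-\gamma_{n-1}=O(\varepsilon_n). \tag{12}$$

We have $[W]_n=0$, and (11) gives $[W^{(k)}]_n=O(\eta_n)$ for $1\le k\le s$. Taking jumps in the derivatives of (10) now yields

$$j_n\le C(|z_n|+\eta_n),\qquad y_n-y_{n-1}=[U^{(s)}]_n=z_n+O(\eta_n). \tag{13}$$

Next, $\phi_n^{(k)}(0)$ is a polynomial in $U_n'(0),\dots,U_n^{(s)}(0)$ whose coefficients are $O(h^2)$ and depend only on $u_n$. Expanding it to first order in the direction $e_n$ gives, for $k\in\{2s-1,2s\}$,

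$$[\phi^{(k)}]_n=\langle g_n,e_n\rangle^{(k)}(0)+O(h^2j_n^2)=\sum_{l=1}^s\binom kl\big\langle g_n^{(k-l)}(0),[U^{(l)}]_n\big\rangle+O(h^2j_n^2).$$

By (11), $g_n^{(s-1)}(0)=-z_n+O(\eta_n)$. By (8) and the definition of $\eta_n$, $g_n^{(l)}(0)=O(\eta_n)$ for $s\le l\le 2s-1$. With $\zeta_n=\eta_n(|z_n|+\eta_n)$, we conclude from (13) that

$$[\phi^{(2s-1)}]_n=-\binom{2s-1}{s}|z_n|^2+O(\zeta_n),\qquad [\phi^{(2s)}]_n=O(\zeta_n). \tag{14}$$

*Step 2: interpolation.* We use two Gagliardo–Nirenberg inequalities [15], rescaled to an interval $J$ of length $l$. If $x\in C^{s+1}(J;\mathbb R^d)$ and $|x|\le M$, then for $1\le k\le s$ and $0<\rho\le l$,

$$\int_J|x^{(k)}|^{\frac{2s+2}k}\le CM^{\frac{2s+2}k-2}\Big(\int_J|x^{(s+1)}|^2+\frac{M^2}{l^{2s+1}}\Big), \tag{15}$$

$$\int_J|x^{(s)}|^2\le C\Big(\rho^2\int_J|x^{(s+1)}|^2+\rho^{2-2s}\int_J|x'|^2\Big). \tag{16}$$

Here $C$ depends only on $s$ and $d$.

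Let $\chi$ be smooth, equal to $1$ near $0$ and to $0$ on $[\frac12,1]$. With $e_m=0$ and $j_m=0$, define

$$x(n+\tau)=U_n(\tau)-\chi(\tau)e_n(\tau),\qquad 0\le\tau\le1 .$$

This function is smooth on $[m,N]$ and bounded by a constant. It coincides with the translate of $U_n$ on $[n+\frac12,n+1]$. On $[n,n+1]$ it satisfies $|x^{(s+1)}|\le Cj_n$ and $|x'|\le C(\|U_n'\|+j_n)$. Hence (15) gives

$$\sum\Lambda_n^2\le C{\sum}'j_n^2+C(N-m)^{-2s-1}. \tag{17}$$

We claim that

$$\sigma^2(h^4+\alpha)\sum|y_n|^2\le C\vartheta^2D. \tag{18}$$

This is trivial under (H1). Under (H2), $\|U_n'\|^2\le CP_n/\alpha$, so (16) with $\rho=\alpha^{-1/(2s)}$ gives $\sum|y_n|^2\le C\alpha^{-1/s}D$. Since $Kh^{4s}\le\alpha\le h$ and $s\ge2$,

$$(h^4+\alpha)\alpha^{-1/s}\le K^{-1/s}+h^{1/2},$$

and (18) follows.

By definition, $\sum'\varepsilon_n^2\le C(h^4+\alpha)D\le ChD$. By (12),

$$|\gamma_n|^2=\langle\gamma_{n-1},z_{n-1}\rangle-\langle\gamma_n,z_n\rangle+O\big(\varepsilon_n(|z_{n-1}|+|\gamma_n|)\big).$$

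Summing, and using (9) for the end terms, we get $\sum'|\gamma_n|^2\le C\sqrt h\,D+C\mathcal B$. With (18) and the Cauchy–Schwarz inequality, this gives

$${\sum}'\eta_n^2+|\sigma|{\sum}'\varepsilon_n|y_n|\le C\vartheta D+C\mathcal B. \tag{19}$$

For small $\vartheta$, (13), (17) and (19) imply

$$D\le C\sum(P_n+|z_n|^2)+C\mathcal B+C(N-m)^{-2s-1}. \tag{20}$$

*Step 3: the energy balance.* Let $\mathcal R=\int_0^1-\,Q$ be the quadrature error. Applying (5) to $W_n$ and using (4), we find

$$h^2(E_{n+1}-E_n)=-P_n-\delta|z_n|^2+\mathcal R(\phi_n')-Q\big\langle U_n',\nabla f(\widetilde U_n)-g_n\big\rangle. \tag{21}$$

There is a constant $\kappa'$ such that, for all $\phi\in C^{2s+2}([0,1])$,

$$\mathcal R(\phi')=-\kappa\binom{2s-1}{s}^{-1}\phi^{(2s-1)}\Big|_0^1+\kappa'\,\phi^{(2s)}\Big|_0^1+O(\|\phi^{(2s+2)}\|). \tag{22}$$

Indeed, this Euler–Maclaurin type formula has no remainder up to degree $2s$, by the definition of $\kappa$. We choose $\kappa'$ so that it has none for $\tau^{2s+1}$, and apply Taylor's formula. Summing (22) and using (8), (9) and (14) gives

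$$\sum\mathcal R(\phi_n')=-\kappa{\sum}'|z_n|^2+O\Big({\sum}'\zeta_n+h^2D+\mathcal B\Big).$$

For the last term of (21), Taylor's formula, (3) and (8) give

$$\begin{aligned}Q\big\langle U_n',\nabla f(\widetilde U_n)-g_n\big\rangle&=\sigma\langle Q(pg_n'),y_n\rangle+O(|\sigma|h^2\Lambda_n|y_n|)\\&=\sigma\langle\gamma_n,y_n\rangle+O(|\sigma|h^2\Lambda_n|y_n|).\end{aligned}$$

For $n=m$ this is $O(\mathcal B)$, by (9). For $n>m$, (12) and (13) give

$$\langle\gamma_n,y_n\rangle=\langle z_{n-1},y_{n-1}\rangle-\langle z_n,y_n\rangle+|z_n|^2+O(\zeta_n+\varepsilon_n|y_n|).$$

We now sum (21), using (9), (19) and $\kappa+\sigma=\delta$:

$$h^2(E_N-E_m)\le-\sum(P_n+\delta|z_n|^2)+{\sum}'\big(C\zeta_n-\delta|z_n|^2\big)+C\vartheta D+C\mathcal B .$$

By Young's inequality, $C\zeta_n-\delta|z_n|^2\le C'\eta_n^2$. Hence (19) gives

$$h^2(E_N-E_m)\le-\sum(P_n+\delta|z_n|^2)+C\vartheta D+C\mathcal B .$$

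For small $\vartheta$, this and (20) prove (7). □

**Corollary 2.4.** *Assume (H1), let $F$ be coercive, and let $M\in\mathbb R$. There are $R,C,h_1>0$, independent of $a$, such that if $h\le h_1$ and $E_0\le M$, then the sequence exists for all $n$, is bounded by $R$, and satisfies $E_n\le E_0+Ch$.*

*Proof.* Choose $R$ so that $E(u,v)\le M+1$ implies $|u|+|v|\le R-1$. Suppose that $E_n\le M+1$ for $n<N$. By Proposition 2.2, the first $N$ steps exist and are bounded by $R$.

If $N\ge1/h$, then (7) gives $E_N\le E_0+Ch$. If $N<1/h$, the same bound follows from (21), since (8) and (9) give $|\mathcal R(\phi_n')|\le C\|\phi_n^{(2s)}\|\le Ch^4$. When $Ch\le1$, we conclude by induction. □

## 3 Asymptotics of the bounded sequences

In this section $h$ is fixed, and constants may also depend on $h$, $a$ and the sequence.

**Theorem 3.1.** *Let $F\in C^{2s+2}$ and $R>0$, and let $h_0,K$ be as in Theorem 2.3. Assume $h\le h_0$ and either (H1) or (H2). For every sequence satisfying (4) and bounded by $R$, the energy $E_n$ has a limit $E_\infty$, and*

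$$\sum_{n\ge0}\big(|v_n|+|\nabla F(u_n)|\big)^{2s+2}<\infty .$$

*In particular, the sequence comes to rest.*

*Proof.* By (10), $\|V_n\|\le C(\|U_n'\|+|z_n|)$. The second equation of (4) gives $|\nabla F(\widetilde U_n(c_1))|\le C\|V_n\|$, and $|\widetilde U_n(c_1)-u_n|\le C\|U_n'\|$. Hence

$$r_n\le C(\|U_n'\|+|z_n|). \tag{23}$$

It follows that $r_n^{2s+2}\le C(\Lambda_n^2+|z_n|^2)$, which is summable by (7).

Inequality (7) also gives $\limsup_NE_N\le E_m+Cr_m^2$ for every $m$. Since $r_m\to0$, the sequence $(E_n)$ converges. □

Let $\mathcal S$ be the set of critical points of $F$. We now assume that, for some $\theta\in(0,\frac12]$, each $\bar u\in\mathcal S$ has a neighborhood on which

$$|F(u)-F(\bar u)|^{1-\theta}\le C_{\bar u}|\nabla F(u)|. \tag{24}$$

Only the critical points with $|\bar u|\le R$ matter. For those, such a $\theta$ exists whenever $F$ is analytic, by the Łojasiewicz inequality [13] and compactness.

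**Theorem 3.2.** *In addition to the hypotheses of Theorem 3.1, assume (24), and assume (2) with $\beta<\theta/(1-\theta)$. Then $(u_n)$ converges to some $u_\infty\in\mathcal S$. If $\theta<\frac12$, then*

$$|u_n-u_\infty|=O\Big(t_n^{-\frac{\theta-\beta(1-\theta)}{1-2\theta}}\Big). \tag{25}$$

*If $\theta=\frac12$, then $|u_n-u_\infty|=O(\exp(-c\,t_n^{1-\beta}))$ for some $c>0$. Under (H2) one may take $\beta=0$.*

*Proof.* We follow the dyadic argument of [10, 11], with the Lyapunov function replaced by

$$T_n=\sum_{k\ge n}(P_k+|z_k|^2).$$

By Theorem 3.1, the cluster points of $(u_n)$ form a compact subset of $\mathcal S$ on which $F=E_\infty$. Covering it by finitely many of the neighborhoods in (24), we get $|F(u_n)-E_\infty|\le Cr_n^{1/(1-\theta)}$ for large $n$. Letting $N\to\infty$ in (7), we obtain

$$T_n\le C(|E_n-E_\infty|+r_n^2)\le Cr_n^{1/(1-\theta)}.$$

By (2), $\|U_n'\|^2\le Cn^\beta P_n$. With (23), this gives, for large $n$,

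$$T_n^{2-2\theta}\le Cr_n^2\le C'n^\beta(T_n-T_{n+1}). \tag{26}$$

If some $T_n$ vanishes, the sequence is eventually stationary. Assume that none does.

If $\theta<\frac12$, the convexity of $T\mapsto T^{2\theta-1}$ gives

$$T_{n+1}^{2\theta-1}-T_n^{2\theta-1}\ge(1-2\theta)T_n^{2\theta-2}(T_n-T_{n+1})\ge cn^{-\beta}.$$

Hence $T_n=O(n^{-(1-\beta)/(1-2\theta)})$. If $\theta=\frac12$, then (26) gives $T_n=O(\exp(-cn^{1-\beta}))$.

Finally, by (6), (26) and the Cauchy–Schwarz inequality,

$$\sum_{k=n}^{2n-1}|u_{k+1}-u_k|\le C\sum_{k=n}^{2n-1}r_k\le C\big(n^{1+\beta}T_n\big)^{1/2}.$$

For $\theta<\frac12$, the right-hand side is $O(n^{-(\theta-\beta(1-\theta))/(1-2\theta)})$, and this exponent is negative. In both cases, summing over the blocks starting at $n,2n,4n,\dots$ proves the convergence and the rate. □

**Remark 3.3.** In [11], $t_n$ is of order $n^{1/(1+\beta)}$, whereas here $t_n=nh$. In terms of the number of steps, the exponent in (25) is therefore larger by the factor $1+\beta$.

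## 4 A polynomial potential with non-convergent sequences

### 4.1 The potential

On $\mathbb R^4=\mathbb C^2$, consider

$$F(x_1,x_2)=\tfrac12\big(|x_1|^2-1\big)^2+\tfrac12\Big|x_2-x_1^2\big(1+i(|x_1|^2-1)\big)\Big|^2. \tag{27}$$

Taking the expression inside the last modulus as a new coordinate $x_2'$ turns $F$ into $\frac12(|x_1|^2-1)^2+\frac12|x_2'|^2$. Thus $F$ is coercive and satisfies (24) with $\theta=\frac12$. For collocation methods, Theorem 3.2 therefore applies with every $\beta<1$.

Let $\Omega(x_1,x_2)=(ix_1,2ix_2)$ and $x_*=(1,1)$. The potential is invariant under the rotations $e^{\varphi\Omega}$, and its minimizers form the orbit of $x_*$. The Hessian $H=\nabla^2F(x_*)$ is given by

$$\langle H\xi,\xi\rangle=l_1(\xi)^2+|l_2(\xi)|^2,\qquad l_1=2\operatorname{Re}\xi_1,\quad l_2=\xi_2-2\xi_1-2i\operatorname{Re}\xi_1 .$$

Its kernel is $\mathbb R\,\Omega x_*$. Its other eigenvalues are those of the Gram matrix of $l_1,\operatorname{Re}l_2,\operatorname{Im}l_2$, whose characteristic polynomial is $\lambda^3-18\lambda^2+53\lambda-20$. This polynomial takes the values $-20,16,-32$ at $0,1,4$. It therefore has three distinct positive roots $\omega_1^2,\omega_2^2,\omega_3^2$.

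We have $\Omega^jx_*=i^j(1,2^j)$. For even $j$, this gives $l_2(\Omega^jx_*)=\pm(2^j-2-2i)$. For odd $j$, it gives $l_1(\Omega^jx_*)=0$ and $l_2(\Omega^jx_*)=\pm i(2^j-2)$. If $s\ge2$ and $j$ is the odd element of $\{s,s+1\}$, then

$$\langle H\Omega^sx_*,\Omega^{s+1}x_*\rangle=\pm2(2^j-2)\neq0. \tag{28}$$

### 4.2 An attracting rotation

**Theorem 4.1.** *Let $s\ge2$ and $\sigma\ne0$, and let $F$ be given by (27). There are $h_1,k,c>0$ such that, for every $h\in(0,h_1]$ and every $a_\infty\in[0,kh^{4s-1}]$, there exist $\varepsilon>0$ and a nonempty open set $\mathcal O\subset\mathbb R^8$ with the following property.*

*Suppose that $a(t)\to a_\infty$, that $|a(t)-a_\infty|\le\varepsilon$ for $t\ge t_{n_0}$, and that $(u_{n_0},v_{n_0})\in\mathcal O$. Then (4) defines a sequence bounded by $3$ for $n\ge n_0$, we have $\lim_n|v_n|\ge ch$, and $(u_n)$ does not converge.*

*Proof.* In Steps 1 to 4 the damping is the constant $a=\mu h^{4s-1}$, with $\mu$ small.

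*Step 1: reduction by the symmetry.* We use the classical energy–momentum reduction. Near $(x_*,0)$, the hyperplane $\Sigma=\{(u,v):\operatorname{Im}u_1=0\}$, where $u_1$ is the first complex component of $u$, is transverse to the orbits of the rotations. The undamped flow and the scheme both commute with the rotations. Rotating back to $\Sigma$, we obtain a local flow $\Phi_t$ and a map $\Psi$ on $\Sigma$. They are analytic in all variables, including $h$ and $\mu$.

The flow preserves $E$ and the angular momentum $L(u,v)=\langle\Omega u,v\rangle$. At $(x_*,0)$, the function $E|_\Sigma$ has a nondegenerate minimum and $dL|_\Sigma\ne0$. So $E$ has a nondegenerate local minimum on each nearby level set of $L$ in $\Sigma$. Choose analytic coordinates $(L,w)\in\mathbb R\times\mathbb R^6$ in which these minima are the points $(L,0)$.

By invariance, the point $(L,0)$ is a critical point of $E-\nu L$ in $\mathbb R^8$ for some multiplier $\nu$. It therefore has the form $(x_\nu,\nu\Omega x_\nu)$ with $\nabla F(x_\nu)=-\nu^2\Omega^2x_\nu$. It generates the undamped solution $x(t)=e^{t\nu\Omega}x_\nu$, and

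$$x_\nu=x_*+O(\nu^2),\qquad L=\nu|\Omega x_\nu|^2=5\nu+O(\nu^3).$$

The points $(L,0)$ are fixed by $\Phi_t$, and $d\Phi_t(L,0)=\operatorname{diag}(1,e^{tA(L)})$. The matrices $e^{tA(L)}$ preserve the positive definite Hessian of $E$ in $w$, so $A(L)$ has imaginary spectrum. At $L=0$, the reduced linearization is the full one modulo the vector $(\Omega x_*,0)$. Hence $A(0)$ has the simple eigenvalues $\pm i\omega_j$.

The method has order $2s-1$, and the damping changes a step by $O(h^{4s})$. The origin of the coordinates is fixed by both $\Psi$ and $\Phi_h$. Consequently

$$\Psi=\Phi_h+h^{2s}G(h,\mu,\cdot),\qquad G\text{ analytic},\quad G(h,\mu,0)=0. \tag{29}$$

Write $\Psi=(\Psi^L,\Psi^w)$. The function $h^{-1}(\Psi^w(L,w)-w)$ is analytic. Its derivative in $w$ at $h=L=w=0$ is the invertible matrix $A(0)$, and its value at $w=0$ is $O(h^{2s-1}|L|)$. By the implicit function theorem, its zeros form an analytic graph

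$$w=\bar w(h,\mu,L)=O(h^{2s-1}|L|). \tag{30}$$

From now on $\nu=h\ell$, with $\ell$ in a fixed bounded interval. Then $L=O(h)$ and $\bar w=O(h^{2s})$.

*Step 2: the leading coefficients of a step.* First let $a=0$, and let $X=(x,\dot x)$ be the exact solution with the same data as the step $Y$. Let $\bar Y=(\bar U,\bar V)$ be the polynomial of degree at most $s$ such that

$$\bar Y(0)=X(0),\qquad \bar Y'(c_i)=h\dot X(c_ih).$$

By interpolation, $\bar Y-X(h\,\cdot)=O(h^{s+1}\sup_{[0,h]}|X^{(s+1)}|)$ in $C^s([0,1])$. So $\bar Y$ satisfies the stage equations in (4) up to $O(h^{s+1})$. Since these equations define a contraction,

$$Y^{(s)}=h^sX^{(s)}(0)+O(h^{s+1}). \tag{31}$$

In particular, $h^{-s}Y^{(s)}$ is analytic in $h$ and the data.

For the rotating solution we can be more precise, because $x^{(k)}=O(h^k)$. In this case $\bar Y-X(h\,\cdot)=O(h^{2s+2})$ in $C^s([0,1])$, and

$$\bar U^{(s)}=h^{2s}\ell^s\Omega^sx_*+O(h^{2s+2}),\qquad \bar V^{(s)}=h^{2s+1}\ell^{s+1}\Omega^{s+1}x_*+O(h^{2s+2}).$$

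The defect of $\bar Y$ in the first equation of (4) is $O(h^{2s+2})$. In the second it is

$$h\Big(\nabla F\big(\bar U(c_i)+\sigma p(c_i)\bar U^{(s)}\big)-\nabla F(x(c_ih))\Big)=h\sigma p(c_i)H\bar U^{(s)}+O(h^{2s+2}).$$

It follows first that $Y-\bar Y=O(h^{2s+1})$, and then that

$$(Y-\bar Y)'=\big(0,\,-h\sigma p\,H\bar U^{(s)}\big)+O(h^{2s+2}).$$

Therefore

$$\begin{aligned}U^{(s)}&=h^{2s}\ell^s\Omega^sx_*+O(h^{2s+2}),\\ V^{(s)}&=h^{2s+1}\ell^s\big(\ell\,\Omega^{s+1}x_*-\sigma p^{(s-1)}H\Omega^sx_*\big)+O(h^{2s+2}).\end{aligned} \tag{32}$$

Moving the data from $(L,0)$ to $(L,\bar w)$ changes $Y^{(s)}$ by $O(h^s|\bar w|)=O(h^{3s})$. Restoring the damping changes it by $O(h^{4s})$. Since $s\ge2$, (32) remains valid for the damped step starting from $(L,\bar w)$.

*Step 3: a fixed point.* Apply (5) to the quadratic form $L$. Since $\langle\Omega u,\nabla F(u)\rangle=0$ and $\langle\Omega v,v\rangle=0$, we get the exact identity

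$$L(Y(1))-L(Y(0))=-ha\,Q\,L(\widetilde Y)-2\delta\langle\Omega U^{(s)},V^{(s)}\rangle .$$

For the step starting from $(L,\bar w)$, (6) gives $L(\widetilde Y(c_i))=5h\ell+O(h^2)$. By (32),

$$\Psi^L(L,\bar w)-L=h^{4s+1}\psi(h,\mu,\ell), \tag{33}$$

where $\psi$ is analytic and

$$\psi(0,\mu,\ell)=-5\mu\ell+2\delta\ell^{2s}(k_1-k_2\ell),$$

$$k_1=\sigma p^{(s-1)}\langle H\Omega^sx_*,\Omega^{s+1}x_*\rangle,\qquad k_2=1+4^{s+1}.$$

By (28), $\ell_*=k_1/k_2$ is not zero. We have $\psi(0,0,\ell_*)=0$ and

$$\partial_\ell\psi(0,0,\ell_*)=-2\delta k_2\ell_*^{2s}<0.$$

So there are $h_1,k>0$ such that, for $h\le h_1$ and $0\le\mu\le k$, the function $\psi(h,\mu,\cdot)$ has a zero close to $\ell_*$ at which $\partial_\ell\psi<0$. This zero gives a fixed point $q_*=(L,\bar w)$ of $\Psi$. The norm of its velocity lies between two positive multiples of $h$.

*Step 4: the fixed point is attracting.* By (29) and (30),

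$$d\Psi(q_*)=\operatorname{diag}(1,e^{hA(L)})+h^{2s}G_0+O(h^{2s+1}).$$

Here $G_0$ is the differential of $G(0,\mu,\cdot)$ at the origin, which does not depend on $\mu$.

Diagonalize the first matrix in a basis depending analytically on $L$. Its eigenvalues $1$ and $e^{\pm ih\omega_j(L)}$ are at mutual distances at least $ch$. First order perturbation of these eigenvalues thus has remainder $O(h^{4s-1})=O(h^{2s+1})$. Hence $d\Psi(q_*)$ has a real eigenvalue $\rho_0=1+O(h^{2s})$ and three conjugate pairs $\rho_j,\bar\rho_j$ with

$$|\rho_j|^2=1+d_jh^{2s}+O(h^{2s+1}).$$

The numbers $d_j$ depend only on $G_0$ and $A(0)$.

The same expansion, with the same $d_j$, holds for $d\Psi(0)$ when $\mu=0$. There the eigenvalues are the amplification factors of the method for $\dot X=\pm i\omega_jX$. By (5) and (31), their squared moduli are $1-2\delta(h\omega_j)^{2s}+O(h^{2s+1})$. So $d_j<0$, and $|\rho_j|<1$ for small $h$.

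For the remaining eigenvalue, the Schur complement formula gives

$$(\rho_0-1)\prod_{j=1}^3|\rho_j-1|^2=\det(\partial_w\Psi^w-I)\;\frac{d}{dL}\Big(\Psi^L\big(L,\bar w(h,\mu,L)\big)-L\Big).$$

The determinant equals $h^6(\omega_1^2\omega_2^2\omega_3^2+O(h))$, which is positive. The last factor is negative by Step 3, since $L$ increases with $\ell$. Hence $0<\rho_0<1$. After decreasing $h_1$, the spectral radius of $d\Psi(q_*)$ is less than $1$.

*Step 5: time-dependent damping.* Fix $h$ and $a_\infty=\mu h^{4s-1}$. In a suitable norm, $\Psi$ is a contraction with ratio $\rho<1$ on a small ball around $q_*$. The reduced step depends smoothly on the $s$ values of the damping. As long as $q_n$ lies in the ball, the reduced sequence therefore satisfies

$$|q_{n+1}-q_*|\le\rho\,|q_n-q_*|+C\max_i|a(t_n+c_ih)-a_\infty| .$$

If $\varepsilon$ is small, the ball is invariant for $n\ge n_0$, and $q_n\to q_*$. Let $\mathcal O$ be the union of the rotated copies of the open ball.

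The limit of $|v_n|$ is then the speed of $q_*$, which is at least $ch$. Moreover $\limsup_n r_n=O(h)$, and (4) and (6) give

$$u_{n+1}-u_n=hv_n+O(h^2r_n).$$

For small $h$ these increments do not tend to $0$, so $(u_n)$ does not converge. □

**Corollary 4.2.** *Fix $\beta\in(0,1)$ and a method (4) with $\delta>0$. The following are equivalent.*

1. *It is a collocation method.*
2. *For every $d$, every polynomial $F$ on $\mathbb R^d$ and every $R$, there is $h_0>0$ such that all sequences bounded by $R$ come to rest whenever $h\le h_0$ and $a(t)=a_0(1+t)^{-\beta}$ with $0<a_0\le1$.*

*Proof.* If $\sigma=0$, apply Theorem 3.1. If $\sigma\ne0$, apply Theorem 4.1 with $a_\infty=0$, $n_0=0$ and $a_0\le\varepsilon$. □

**Remark 4.3.** For the two-stage Radau IA method, $p=12\tau-6$, $\kappa=-\frac1{72}$ and $\sigma=\frac1{36}$. This gives $k_1=-4$ and $k_2=65$. When $a(t)\to0$, the limiting speed in Theorem 4.1 is $\frac{4\sqrt5}{65}h+O(h^2)$.

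**Remark 4.4.** Theorem 4.1 shows that the exponent $4s-1$ in (H2) is optimal. This suggests that, when $\sigma\ne0$, the adapted steps of [11] could be replaced by steps of order $a(t_n)^{1/(4s-1)}$. We have not proved this variable step version.
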